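# Partial realization of the dynamical structure function: counting and recovering the hidden states of a generic network from finitely many frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a minimal realization of a dynamical structure function estimates the number of hidden states in a linear network. Existing realization methods start from the entire function, whereas an experiment supplies its values at a few frequencies. This paper determines what $N$ noise-free samples reveal about a generic network with at least one input, where generic means that all entries of the state-space matrices are free and an algebraic set of exceptions is excluded. We obtain the exact number of constraints that $h$ hidden states impose on the samples, and hence the largest number of hidden states that $N$ samples can certify. We also find when the samples determine the network, up to a change of hidden coordinates, among all networks with no more hidden states. The criterion is necessary and sufficient except in one equality case, where we prove finiteness.

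## I. Introduction

In most applications of network reconstruction only some of the states are measured. Dynamical structure functions $[Q,P]$ were introduced in [1] to describe the causal relations among the measured states without assuming a structure for the others. Yuan, Stan, Warnick and Gonçalves [2] observed that these functions also carry information about the hidden states, and proposed to count those states by computing a minimal realization of $[Q,P]$. Their method assumes simple poles and no zeros. The problem was taken further in [3], [4].

All of these works take $[Q,P]$ as known. Yet in a generic network with $h$ hidden states, each off-diagonal entry of $Q$ has $2h+2$ coefficients, so identifying the entries separately requires $2h+2$ frequency samples. Since the entries share their hidden states, far fewer samples might do. We therefore ask: *how many samples of $[Q,P]$ does it take to count the hidden states, and how many to recover the network?*

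For transfer functions this is the classical minimal interpolation problem [5], and network size can also be read from the rank of a matrix of trajectories [6]. These methods do not apply directly to $[Q,P]$. As explained in [2], forming $[Q,P]$ removes the self-loop dynamics $R(s)$ of the measured states. Every row of every sample thus comes with its own unknown scale factor.

For generic networks with $p$ measured states, $m\ge1$ inputs and noise-free samples, we answer the question in three parts.

First, we compute the dimension of the set of samples that $h$ hidden states can produce (Theorem 1). It can differ greatly from the value suggested by counting parameters.

Second, we find the exact number of hidden states that $N$ samples can certify (Theorem 2). For example, with 100 measured states and one input, a single sinusoidal frequency certifies up to 87.

Third, we decide, apart from one equality case, when the samples determine the missing scale factors and when they determine the whole network (Theorem 3). All three results hold for every conjugate-symmetric set of distinct frequencies.

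The closest static counterpart is the Ledermann bound of factor analysis [7], below which generic uniqueness was proved by Bekker and ten Berge [8]; see also [9] for generic ranks in matrix completion. We borrow two general methods. Comparing tangent spaces at two solutions is a standard route to generic uniqueness [8], [10]. Raising the degree of a rational curve by attaching a line is standard in interpolation problems. It is used for curves in Grassmannians in [11], which also describes the tensor-product structure behind the number $\kappa$ below. To our knowledge, neither partial realization of $[Q,P]$ nor the rank statements we need for it (Propositions 2 and 3) have been treated before.

Section II sets up the model and linearizes the sampling map. Section III contains the main results, Section IV gives examples, and Section V concludes. Two algebraic propositions are proved in the Appendix.

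## II. System Model

A *network* $\theta=(A,B)$ is a system
$$
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\begin{bmatrix}y\\ z\end{bmatrix}+\begin{bmatrix}B_1\\B_2\end{bmatrix}u
$$
with $p\ge1$ measured states $y$, $h\ge0$ hidden states $z$ and $m\ge1$ inputs $u$. Put $q=p+m$, $J=[I_p\ \ 0]$ and
$$
H=[W\ \ V]=[A_{11}\ \ B_1]+A_{12}(sI-A_{22})^{-1}[A_{21}\ \ B_2].
$$
With $R=\operatorname{diag}W$, the dynamical structure function is defined by
$$
Z:=sJ-H=(sI-R)\,[\,I-Q\ \ \ {-P}\,].\tag{1}
$$
Thus $[Q,P]$ records the rows of $Z$, each divided by its diagonal entry. Row $i$ of $[Q,P]$ is the response of $y_i$ when the inputs and the other measured states are imposed. The transfer function is $G=(sI-W)^{-1}V$.

Fix distinct *nodes* $\lambda_1,\dots,\lambda_N\in\mathbb C$, closed under conjugation. A steady state supplies the node $0$, and a sinusoid supplies the two nodes $\pm\mathrm i\omega$.

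**Definition 1.** The *samples* of $\theta$ are $S(\theta)=([Q,P](\lambda_j))_{j\le N}\in\mathbb C^{Np(q-1)}$. A network is *consistent* with given samples if its dynamical structure function, in lowest terms, takes those values at the nodes.

We allow complex networks in the proofs. *Generic* means outside a proper algebraic subset, so a generic property holds for almost every real network.

**Definition 2.** Let $(a_k)_{k\le p}$, $(b_l)_{l\le q}$ and $(\nu_l)_{l\le m}$ be the nondecreasing integer sequences with sums $h$, $h$ and $p+h$, respectively, in each of which the terms differ by at most one. With $x^+=\max\{x,0\}$, set
$$
\kappa(h)=\sum_{k,l}(N-1-a_k-b_l)^+,\qquad g(h)=\sum_{k,l}(N-1-a_k-\nu_l)^+ .
$$

Let $\Omega$ be the set of networks with the following generic properties:

- the triple $(A_{22},[A_{21}\ B_2],A_{12})$ is minimal, with observability indices $a_k$ and controllability indices $b_l$;
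- the triple $(A,B,[I\ 0])$ is minimal, with controllability indices $\nu_l$;
- no node is an eigenvalue of $A$ or $A_{22}$, or a zero of some $Z_{ii}$.

We use standard facts on matrix fractions [12, Ch. 6]. For $\theta\in\Omega$, $H$ has coprime left and right fractions whose denominators $L$ and $M$ are row reduced with row degrees $a_k$, and column reduced with column degrees $b_l$, respectively. Both determinants are constant multiples of $\det(sI-A_{22})$. The matrices $LA_{12}(sI-A_{22})^{-1}$ and $(sI-A_{22})^{-1}[A_{21}\ B_2]M$ are polynomial. The polynomial vectors $x$ with $Hx$ polynomial are exactly the vectors $Mf$ with $f$ polynomial, and $\deg Mf=\max_l(b_l+\deg f_l)$.

Define the polynomial matrices
$$
\Xi=LZ,\qquad \Gamma=ZM .
$$
Row $k$ of $\Xi$ has degree at most $a_k+1$, and column $l$ of $\Gamma$ has degree at most $b_l+1$. The two blocks of $\Xi$ give a left fraction of $G$. Its denominator $L(sI-W)$ has determinant of degree $p+h$, the McMillan degree of $G$. The fraction is therefore coprime, and $\Xi$ has a polynomial right inverse $\Xi^+$.

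Write $\alpha_i$ for the $i$th column of $L$ and $\beta_i^T$ for the $i$th row of $\Gamma$. Consider the following spaces of $p\times q$ polynomial matrices:
$$
\begin{aligned}
\mathcal F&=\{\varphi:\deg\varphi_{kl}<N-1-a_k-b_l\},\\
\mathcal K&=\{\varphi\in\mathcal F:\alpha_i^T\varphi\beta_i=0\text{ for all }i\},\\
\mathcal K_0&=\{\varphi\in\mathcal F:\varphi\beta_i=0\text{ for all }i\}.
\end{aligned}
$$
Clearly $\dim\mathcal F=\kappa(h)$ and $\mathcal K_0\subset\mathcal K$.

Let $\pi$ be the map that divides each row of an $N$-tuple of $p\times q$ matrices by its diagonal entry. By (1), we may identify $S(\theta)$ with $\pi$ applied to $(Z(\lambda_j))_j$. Put $w_j=\prod_{i\ne j}(\lambda_j-\lambda_i)^{-1}$. Every covector on the space of $N$-tuples has the form
$$
(X_j)_j\mapsto\sum_jw_j\operatorname{tr}\big(\Psi(\lambda_j)X_j\big)
$$
for a unique $q\times p$ polynomial matrix $\Psi$ of degree less than $N$.

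**Proposition 1.** *Let $\theta\in\Omega$.*

(a) *The first-order variations of $H$ are the matrices $L^{-1}XM^{-1}$ with $X$ polynomial and $\deg X_{kl}\le a_k+b_l$.*

(b) *The covectors annihilating all first-order variations of $(Z(\lambda_j))_j$ are $\Psi=M\varphi^TL$ with $\varphi\in\mathcal F$. They have degree at most $N-2$.*

(c) *The covectors annihilating all first-order variations of $S$ pull back under $\pi$ to exactly those $\Psi$ with $\varphi\in\mathcal K$.*

(d) $\dim\mathcal K_0=g(h)$.

*Proof.* (a) The variations of $H$ are
$$
[\,I\ \ A_{12}(sI-A_{22})^{-1}]\;\Delta\begin{bmatrix}I\\(sI-A_{22})^{-1}[A_{21}\ B_2]\end{bmatrix}
$$
with $\Delta$ an arbitrary constant matrix. Multiply the first factor on the left by $L$. Its $p+h$ columns become polynomial vectors whose $k$th entries have degree at most $a_k$. By observability they are independent over $\mathbb C$, so they form a basis of all such vectors. The same argument applies to the last factor and $M$.

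(b) For a polynomial $f$ of degree less than $N$, the sum $\sum_jw_jf(\lambda_j)$ is its coefficient of $s^{N-1}$. Hence $\sum_jw_jf(\lambda_j)\lambda_j^e=0$ for all $0\le e\le d$ if and only if $\deg f<N-1-d$. Given $\Psi$, let $\varphi^T$ be the matrix of degree less than $N$ that interpolates $M^{-1}\Psi L^{-1}$ at the nodes. By (a), $\Psi$ annihilates all variations if and only if $\varphi\in\mathcal F$. In that case $M\varphi^TL$ has degree at most $N-2$ and so equals $\Psi$.

(c) The map $\pi$ is a submersion whose fibres are the row scalings. Thus $\Psi$ is a pullback if and only if the diagonal of $Z\Psi=\Gamma\varphi^TL$ vanishes at the nodes. Its diagonal entries are $\alpha_i^T\varphi\beta_i$ and have degree less than $N$.

(d) We have $\varphi\in\mathcal K_0$ if and only if each column of $M\varphi^T$ is a null vector of $Z$. Conversely, every polynomial null vector $x$ has $Hx=sJx$ polynomial, so it is of the form $Mf$. Thus column $k$ ranges over all polynomial null vectors of degree less than $N-1-a_k$. These are the polynomial solutions of $y=Gu$, which have a minimal basis of degrees $\nu_l$. $\square$

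**Remark 1.** The elements of $\mathcal K_0$ are built from the graph of $G$. The other elements of $\mathcal K$ are the additional constraints supplied by the network structure.

## III. Counting and Recovering the Hidden States

Let $\mathcal V_h$ be the Zariski closure of $S(\Omega)$. It is irreducible.

**Theorem 1.** *The codimension of $\mathcal V_h$ in $\mathbb C^{Np(q-1)}$ is*
$$
\delta(h)=\max\{\kappa(h)-Np,\ g(h)\}.
$$

Let $h^*$ be the least $h$ with $\delta(h)=0$, that is, the least $h$ with
$$
\kappa(h)\le Np\qquad\text{and}\qquad N\le\Big\lfloor\frac{p+h}{p}\Big\rfloor+\Big\lfloor\frac{p+h}{m}\Big\rfloor .\tag{2}
$$

**Theorem 2.** *If $h\le h^*$, then for almost every real network with $h$ hidden states, no network with fewer hidden states is consistent with its samples. If $h>h^*$, there is a nonempty open set of real networks with $h$ hidden states whose samples are reproduced by real networks with $h^*$ hidden states.*

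**Theorem 3.** *Put $\rho=\kappa(h)-g(h)-Np$. For almost every real network $\theta$ with $h$ hidden states, the real networks with at most $h$ hidden states that are consistent with $S(\theta)$ give*

1. *infinitely many values of $(R(\lambda_j))_j$ if $\rho<0$;*
2. *finitely many values of $(H(\lambda_j))_j$ if $\rho=0$;*
3. *only the true value of $(H(\lambda_j))_j$ if $\rho>0$.*

*If $N>\lceil h/p\rceil+\lceil h/q\rceil$, each of these values determines the network up to a change of hidden coordinates. Otherwise infinitely many $H$ are consistent with the samples.*

In particular, when $\rho\ne0$, the samples determine a generic network among those with at most $h$ hidden states if and only if
$$
\rho>0\quad\text{and}\quad N>\lceil h/p\rceil+\lceil h/q\rceil .
$$

The proofs proceed in three steps.

***Step 1: Replace the network by an unconstrained pair $(L,\Gamma)$.***

Let $\mathcal P$ be the vector space of all pairs $(L,\Gamma)$ in which row $k$ of $L$ has degree at most $a_k$ and column $l$ of $\Gamma$ has degree at most $b_l+1$. The spaces $\mathcal K$ and $\mathcal K_0$ are defined for every such pair.

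**Lemma 1.** *Given a nonempty Zariski open subset of $\mathcal P$, a generic network has denominators $L,M$ for which $(L,\Gamma)$ lies in that subset.*

*Proof.* The rows of $L$ and the columns of $M$ range over kernels of truncated observability and controllability matrices, which have constant rank on $\Omega$. So the triples $(\theta,L,M)$ form an open subset of a vector bundle over $\Omega$, an irreducible variety. It suffices to show that their image in $\mathcal P$ contains a Euclidean open set.

Start from one triple and consider the equation $L\Gamma=\Xi M$. Its linearization in $(\Xi,M)$ is $\dot\Xi M+\Xi\dot M=Y$, where $\deg Y_{kl}\le a_k+b_l+1$. Divide $\Xi^+Y=XM+\dot M$, with $X$ polynomial and $\dot MM^{-1}$ strictly proper. Then $\dot M$ has column degrees less than $b_l$. Moreover
$$
\dot\Xi=\Xi X=(Y-\Xi\dot M)M^{-1}
$$
is polynomial with row degrees at most $a_k+1$, because $M$ is column reduced. The linearization is thus onto, and every nearby pair $(L,\Gamma)$ has a nearby solution $(\Xi,M)$.

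For this solution, $\Gamma M^{-1}=s\tilde J+O(1)$ with $\tilde J$ near $J$. Choose a constant $K$ near $I$ with $\tilde JK=J$, and replace $(\Xi,M)$ by $(\Xi K,K^{-1}M)$. Now $H=sJ-\Gamma M^{-1}$ is proper and $LH$ is polynomial. The controller-form realization of $H$ depends continuously on the coefficients of its fraction, so it gives a network in $\Omega$ with the prescribed pair. $\square$

***Step 2: Count the constraints.***

The following claim is proved in the Appendix.

**Proposition 2.** *For a generic pair in $\mathcal P$, $\dim\mathcal K=\max\{\kappa(h)-Np,\ g(h)\}$.*

*Proof of Theorem 1.* The codimension of $\mathcal V_h$ is the dimension of the cokernel of the differential of $S$ at a generic network. Apply Proposition 1(c), Lemma 1 and Proposition 2. $\square$

*Proof of Theorem 2.* We first note that $\mathcal V_h$ contains the samples of every network with at most $h$ hidden states whose $[Q,P]$ is finite at the nodes. Indeed, add disconnected hidden states to reach $h$, and replace $A$ by $A-tI$. This replaces $Z(s)$ by $Z(s+t)$. For small $t\neq0$ no denominator vanishes at a node, so the new samples lie in $\mathcal V_h$, and they converge to the original samples as $t\to0$.

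Increasing $h$ by one increases one of the smallest $a_k$ and decreases no index. Hence $\kappa$ and $g$ are nonincreasing, and each decreases strictly while it is positive. For $1\le h\le h^*$ it follows that $\delta(h)<\delta(h-1)$. So $\mathcal V_{h-1}$ is a proper subvariety of $\mathcal V_h$, and generic samples avoid it.

For the second statement, take a generic real network with $h^*$ hidden states. There $S$ is a submersion onto the real space of conjugate-symmetric samples, so its image contains a neighbourhood of these samples. Add $h-h^*$ disconnected hidden states with eigenvalues away from the nodes. Every small real perturbation of the resulting network has its samples in that neighbourhood. $\square$

***Step 3: Recover the scale factors from the constraints.***

Put $a=a_1$ and $c=b_1+1$. Call a row index $k$ *low* if $a_k=a$, and a column index $l$ *low* if $b_l=b_1$. Call the remaining indices *high*. Let $p_0$ and $q_0$ be the numbers of low rows and low columns, and write $e_k$ for unit vectors. The next claim, also proved in the Appendix, provides a constraint of sufficiently large rank.

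**Proposition 3.** *Suppose $\rho>0$. Then $N>a+c$, and for a generic pair in $\mathcal P$ some $\varphi\in\mathcal K$ has one of the following properties.*

(R) *There is a set $\mathcal I$ of rows with $\sum_{k\in\mathcal I}(N-a_k)\ge N$ such that $e_k$ lies in the column space of $\varphi$ over $\mathbb C(s)$ for all $k\in\mathcal I$.*

(C) *We have $q_0\ge2$, and for every low $l$, $e_l^T$ is a constant linear combination of the rows of $\varphi$.*

**Lemma 2.** *Let $0\le r_k<N$ be integers with $\sum_k(N-r_k)\ge N$, and let $f_k$ be generic polynomials of degree at most $r_k$. Suppose that scalars $\tau_j$ and polynomials $x_k$ with $\deg x_k<r_k$ satisfy $x_k(\lambda_j)=\tau_jf_k(\lambda_j)$ for all $j,k$. Then all $\tau_j$ vanish.*

*Proof.* The functional $f\mapsto\sum_jw_j\tau_jf(\lambda_j)$ annihilates $s^ef_k$ for $0\le e<N-r_k$, since $\deg s^ex_k\le N-2$. For suitable monomials $f_k$ these products span all polynomials of degree less than $N$, because intervals of lengths $N-r_k$ can cover $\{0,\dots,N-1\}$. They therefore span for generic $f_k$. $\square$

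*Proof of Theorem 3.* Let $\mathcal X$ be the closure of the set of tuples $(Z(\lambda_j))_j$, $\theta\in\Omega$, inside the space of tuples with nonzero diagonal entries. By Proposition 1(b) and Theorem 1,
$$
\dim\mathcal X-\dim\mathcal V_h=(Npq-\kappa)-(Np(q-1)-\delta)=(-\rho)^+ .
$$
At real networks, the real and complex ranks of the maps involved agree. If $\rho<0$, the constant rank theorem therefore gives a real family with fixed $S$ and varying $(Z(\lambda_j))_j$. By (1), $(R(\lambda_j))_j$ varies too. This proves statement 1.

Let $\rho\ge0$. Then $\pi:\mathcal X\to\mathcal V_h$ is generically finite. Let $\Omega'\subset\Omega$ be a dense open set on which the differential of $S$ has maximal rank. When $\rho>0$, require also, by Lemma 1, that each network in $\Omega'$ has a pair satisfying Proposition 3 and all the applicable instances of Lemma 2 for the entries of each $\alpha_i$ and each $\beta_i$. The points of $\mathcal X$ that do not come from $\Omega'$ lie in a subvariety of smaller dimension. Hence there is a smooth dense open subset of $\mathcal V_h$ over which $\pi$ is finite, and all of whose preimages come from $\Omega'$. Take $\theta\in\Omega'$ with $S(\theta)$ in this subset.

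Consider any consistent network with at most $h$ hidden states, possibly a degenerate one. Pad and translate it as in the proof of Theorem 2. A finite map is proper, so the translated tuples have a limit point in $\mathcal X$ as $t\to0$. The matrix $Z$ of this network therefore has no pole at the nodes, and its tuple of values lies in the finite fibre over $S(\theta)$. This proves statement 2.

Let $\rho>0$. Any point of the fibre comes from some $\theta'\in\Omega'$, whose matrices we mark with primes. We have
$$
Z'(\lambda_j)=T_jZ(\lambda_j)
$$
with $T_j$ diagonal and invertible, and we must show that $T_j=I$.

Choose $\varphi$ by Proposition 3. It defines a covector annihilating the tangent space of $\mathcal V_h$ at $S(\theta)=S(\theta')$. By Proposition 1(c), this covector pulls back to $\Psi=M\varphi^TL$ at $\theta$ and to some $\Psi'=M'\varphi'^TL'$ at $\theta'$. Since $\pi$ is invariant under row scalings, $\Psi'(\lambda_j)T_j=\Psi(\lambda_j)$. So $\Psi Z$ and $\Psi'Z'$ agree at all $N$ nodes. Both are polynomial matrices of degree at most $N-1$, and hence
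$$
M\varphi^T\Xi=M'\varphi'^T\Xi'.\tag{3}
$$

Suppose (R) holds, and let $k\in\mathcal I$. By (3), row $k$ of $\Xi$ satisfies $\Xi_k=\zeta\,\Xi'$ for a rational row vector $\zeta$. This vector equals $\Xi_k\Xi'^+$, so it is polynomial. Then $\tilde L_k=\zeta L'$ is polynomial and $\tilde L_kZ'=L_kZ$. The first $p$ columns give
$$
\tilde L_k=L_k(sI-W)(sI-W')^{-1}=L_k\,(I+O(1/s)),
$$
so $\deg(\tilde L_k-L_k)<a_k$. As $Z(\lambda_j)$ has full row rank, we also have
$$
(\tilde L_k-L_k)(\lambda_j)=L_k(\lambda_j)(T_j^{-1}-I).
$$
Lemma 2, applied to the entries of each $\alpha_i$ indexed by $\mathcal I$, gives $T_j=I$.

Suppose (C) holds. Multiplying (3) by $Z'$ on the left and by $\Xi^+$ on the right shows that $Z'M\varphi^T=\Gamma'\varphi'^T\Xi'\Xi^+$ is polynomial. So $Z'Me_l$ is polynomial for every low $l$. It follows that
$$
(Z'-Z)Me_l=(H-H')Me_l
$$
is a polynomial vector of degree less than $c$, with value $(T_j-I)\Gamma(\lambda_j)e_l$ at $\lambda_j$. Since $a\ge c-1$, we have $N\ge2c$ and thus $q_0(N-c)\ge N$. Lemma 2, applied to the low entries of each $\beta_i$, gives $T_j=I$. This proves statement 3.

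For the last assertion, suppose first that $N>a_p+b_q=\lceil h/p\rceil+\lceil h/q\rceil$. Let $H$ come from a network in $\Omega$, and let $\tilde H$ be proper, of McMillan degree at most $h$, with the same values at the nodes. The polynomial vectors $x$ of degree at most $b_q$ with $\tilde Hx$ polynomial form a space of dimension at least $q(b_q+1)-h$. For each of them, $L(H-\tilde H)x$ is polynomial of degree less than $N$ and vanishes at the nodes, so $Hx=\tilde Hx$. The corresponding space for $H$ has dimension exactly $q(b_q+1)-h$ and contains the columns of $M$. The two spaces therefore coincide, and $\tilde H=H$. Uniqueness of minimal realizations gives the change of hidden coordinates.

If instead $N\le a_p+b_q$, take $X=e_pe_q^T\prod_j(s-\lambda_j)$ in Proposition 1(a). This nonzero variation of $H$ vanishes at every node. The constant rank theorem then gives infinitely many $H$ with the same values there. $\square$

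**Remark 2.** If the order is unrestricted, $R$ can be chosen freely, as noted in [2]. Minimality removes this freedom for generic networks with $p\ge2$, because $\rho=p(p-1)N+O(1)$ is positive for large $N$.

**Remark 3.** For fixed $p$ and $m$, (2) gives
$$
h^*=pN\max\Big\{\frac{p+m-1}{2p+m},\ \frac{m}{p+m}\Big\}+O(1).
$$
The first term is strictly larger exactly when $m<p^2-p$.

## IV. Illustrative Examples

**Example 1.** Take $p=3$, $m=1$ and $h=3$, the dimensions of the realizations constructed in [2, Example 2]. Here $g=0$ in all the cases below.

- For $N=2$, we have $\kappa(0)=12$ and $\kappa(1)=6=Np$, so $h^*=1$.
- For $N=3$, we have $\kappa(2)=10>9$ and $\kappa(3)=3$, so $h^*=3$. At $h=3$, $\rho=-6$.
- For $N=4$, we have $\kappa(3)=15$, so $\rho=3$.

For a generic network of this size, a steady state and one sinusoid certify all three hidden states but leave the network undetermined. Two sinusoids determine it.

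**Example 2.** Take one sinusoid, so that $N=2$. For $m\le p$ and $h<p$, condition (2) reads
$$
(p-h)(p+m-h)\le2p,
$$
which has the form of the Ledermann bound. With $p=100$ and $m=1$ it gives $h^*=87$. Comparing the $pq+h(p+q)$ parameters of $H$ with the $Np(q-1)$ data would suggest only 50. The corresponding two samples of $G$ can always be matched by a second-order transfer function, so they reveal no hidden state.

Adding a steady-state sample determines a generic network with 87 hidden states among those with no more. Each off-diagonal entry of its $Q$ has 176 coefficients.

**Example 3.** The second term in Theorem 1 is needed. For $p=2$, $m=10$ and $h=N=3$, we find $\kappa-Np=3$ but $g=5$.

## V. Conclusions

For generic linear networks with inputs, we have determined how many hidden states a finite set of exact samples of $[Q,P]$ can certify. We have also determined when the samples identify the self-loop dynamics and the network, leaving uniqueness undecided only when $\rho=0$. The thresholds can be far below the number of samples needed to identify a single entry of $Q$. The results concern identifiability: they give no efficient algorithm and no noise bounds, and they need not hold for networks with a prescribed sparsity pattern.

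## Appendix

### A. Raising degrees one at a time

Write $n=N-a-c$, $\epsilon_k=a_k-a$ and $\epsilon'_l=b_l-b_1$. Then $\mathcal F$ is defined by
$$
\deg\varphi_{kl}<n-\epsilon_k-\epsilon'_l .
$$
If $n\le0$, then $\mathcal F=0$, Proposition 2 is trivial and $\rho<0$. Assume from now on that $n\ge1$.

A *type* is a list of integers $(d_i,d'_i)_{i\le p}$ with $0\le d_i\le a$ and $0\le d'_i\le c$. A *configuration* of this type is a list of pairs $(\alpha_i,\beta_i)$ with
$$
\deg\alpha_{ik}\le d_i+\epsilon_k,\qquad\deg\beta_{il}\le d'_i+\epsilon'_l .
$$
The *full* type has every $(d_i,d'_i)=(a,c)$, and its configurations form $\mathcal P$. Call $\alpha_i$ *deficient* if $d_i<a$, and $\beta_i$ deficient if $d'_i<c$. The two vectors of a pair are *partners*.

The kernel $\mathcal K$ of a configuration is defined as before. The polynomial $\alpha_i^T\varphi\beta_i$ has degree less than $n+d_i+d'_i$. Call the configuration *independent* if its coefficients, for all $i$ together, are independent functionals on $\mathcal F$. Call a type independent if it has such a configuration. The independent configurations then form a dense open set, over which the kernels form a vector bundle.

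Let $k^*$ be the generic dimension of $\mathcal K$ on $\mathcal P$. Every configuration belongs to $\mathcal P$, so its kernel has dimension at least $k^*$. By Lemma 1 and Proposition 1(d), the generic dimension of $\mathcal K_0$ is $g$. Hence $k^*\ge\max\{\kappa-Np,g\}$.

**Lemma 3.** *Take an independent configuration with $\alpha_i$ deficient. Suppose $x\in\mathbb C^p$ and $\sigma\in\mathbb C$ are such that $\varphi\mapsto x^T\varphi(\sigma)\beta_i(\sigma)$ is nonzero on $\mathcal K$. Then the type obtained by raising $d_i$ by one is independent. The hyperplane of $\mathcal K$ defined by this functional is a limit of kernels of independent configurations of the new type. The same holds with $\alpha_i$ and $\beta_i$ interchanged.*

*Proof.* Replace $\alpha_i$ by $(s-\sigma)\alpha_i+tx$, and let
$$
f=(s-\sigma)\alpha_i^T\varphi\beta_i+t\,x^T\varphi\beta_i .
$$
For $t\ne0$, the coefficients of $f$ are related by an invertible linear map to $f(\sigma)/t$ and the coefficients of $(f-f(\sigma))/(s-\sigma)$. As $t\to0$, these tend to $x^T\varphi(\sigma)\beta_i(\sigma)$ and the coefficients of $\alpha_i^T\varphi\beta_i$. The limiting functionals, together with those of the other pairs, are independent. $\square$

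**Lemma 4.** *Take a type that is not full and has no pair with both vectors deficient. Let $\mathcal K_1\subset\mathcal K$ be the subspace annihilated by the partners of all deficient vectors. If $\dim\mathcal K_1\ge k^*$ generically, then $k^*\le g$.*

*Proof.* The space $\mathcal K_1$ does not depend on the deficient vectors. Replace them by generic vectors of full degree. This gives a generic element of $\mathcal P$ whose kernel contains $\mathcal K_1$, and so equals $\mathcal K_1$.

The generic kernel on $\mathcal P$ is thus annihilated by one particular $\beta_i$, or by one particular $\alpha_i$. Permuting the pairs preserves $\mathcal P$, so it is annihilated by all the $\beta_i$, or by all the $\alpha_i$. In the first case it equals $\mathcal K_0$. In the second it is zero, because $L$ is generically nonsingular. $\square$

### B. Proof of Proposition 2

Begin with the *zero type*, in which all $d_i=d'_i=0$.

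If $n=1$, then $\mathcal F$ is the space of constant $p_0\times q_0$ matrices, and the functionals $\alpha^T\varphi\beta$ span its dual. A generic configuration is therefore independent or has zero kernel. In the latter case $k^*=0$ and we are done.

If $n\ge2$, take
$$
\alpha_1=e_1,\quad\beta_1=e_1,\qquad\alpha_i=e_1+s^{\epsilon_i}e_i,\quad\beta_i=e_1+e_i\quad(2\le i\le p).\tag{4}
$$
For $\varphi$ supported on the first row and column, the resulting polynomials are $\varphi_{11}$ and $\varphi_{11}+\varphi_{1i}+s^{\epsilon_i}\varphi_{i1}$. These can be arbitrary polynomials of degree less than $n$, so (4) is independent.

Now apply Lemma 3 as long as possible. If the full type is reached, then $k^*=\kappa-Np$. Otherwise we stop at an independent type in which, for every independent configuration, the partner of each deficient vector annihilates $\mathcal K$.

If no pair has both vectors deficient, Lemma 4 applies with $\mathcal K_1=\mathcal K$ and gives $k^*\le g$.

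If a pair $(\alpha,\beta)$ has both vectors deficient, fix the other pairs and let $\mathcal K^-$ be their kernel. For generic $(\alpha,\beta)$,
$$
\mathcal K=\{\varphi\in\mathcal K^-:\varphi\beta=0\}=\{\varphi\in\mathcal K^-:\alpha^T\varphi=0\}.
$$
The first description does not involve $\alpha$. By the second, every $\varphi\in\mathcal K$ is annihilated by a generic $\alpha$, so $\mathcal K=0$ and $k^*=0$.

In all cases $k^*\le\max\{\kappa-Np,g\}$. $\square$

### C. Proof of Proposition 3

Assume $\rho>0$, so that $k^*=\kappa-Np>g$. As noted above, $n\ge1$, that is, $N>a+c$.

The map $\varphi\mapsto\Gamma\varphi^T$ has generic rank $\kappa-g$. It sends row $k$ of $\varphi$ to $p$ polynomials of degree less than $N-a_k$. If $\kappa_k$ denotes the number of free coefficients in row $k$, this gives
$$
Np<\kappa-g\le\sum_k\min\{\kappa_k,\ p(N-a_k)\}.\tag{5}
$$
In particular $p\ge2$. Since $k^*>0$, the zero type is independent by part B.

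For an independent type, let $\mathcal W\subset\mathcal F$ be the Zariski closure of the union of the kernels of its independent configurations. Write $\mathcal W_0$ and $\mathcal W_{\rm full}$ for the zero and full types.

**Claim: $\mathcal W_0\subset\mathcal W_{\rm full}$.**

Suppose $\alpha_i$ is deficient and $\dim(\mathcal K\beta_i)\ge2$ generically. The functionals in Lemma 3 form an irreducible family and are not all proportional on $\mathcal K$. They therefore define infinitely many hyperplanes, whose union is Zariski dense in $\mathcal K$. So raising $d_i$ does not shrink $\mathcal W$. The same holds for $d_i'$.

Starting from the zero type, make such raises as long as possible. Suppose we stop with $r\ge1$ raises still missing. Then $\dim\mathcal K=k^*+r$, and the partner of each deficient vector has rank at most one on $\mathcal K$.

If no pair has both vectors deficient, then $\dim\mathcal K_1\ge k^*$, since there are at most $r$ deficient vectors. Lemma 4 gives $k^*\le g$, a contradiction.

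So let the $i$th pair $(\alpha,\beta)$ have both vectors deficient; then $r\ge2$. Take a generic configuration, let $\mathcal K^-$ be the kernel of the other pairs, and put
$$
\mathcal K_2=\{\varphi\in\mathcal K^-:\alpha^T\varphi=0,\ \varphi\beta=0\}.
$$
Its dimension is at least $k^*+r-2\ge1$ and is locally constant in $(\alpha,\beta)$.

Given $\varphi\in\mathcal K_2$ and a variation $\dot\alpha$ of $\alpha$, extend $\varphi$ to a local section of $\mathcal K_2$ and differentiate with $\beta$ fixed. The derivative satisfies $\dot\varphi\in\mathcal K^-$ and $\dot\varphi\beta=0$, so $\dot\varphi\in\mathcal K$. Therefore
$$
\dot\alpha^T\varphi=-\alpha^T\dot\varphi\in\alpha^T\mathcal K,
$$
and the space on the right has dimension at most one over $\mathbb C$. Thus all rows of all elements of $\mathcal K_2$ are constant multiples of one polynomial vector. By symmetry, the same is true of their columns. It follows that $\mathcal K_2$ is spanned by a single matrix $f(s)\,\xi\eta^T$ with $\xi,\eta$ constant.

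If $d_i+\epsilon_k\ge1$, we may take both $\dot\alpha=e_k$ and $\dot\alpha=se_k$, which forces $\xi_k=0$. Hence $d_i=0$ and $\xi$ is supported on the low rows. Likewise $d'_i=0$ and $\eta$ is supported on the low columns. The equations defining $\mathcal K_2$ are unchanged if $f$ is replaced by any polynomial of degree less than $n$. Since $\dim\mathcal K_2=1$, this forces $n=1$.

We now have $k^*+r\le3$, $k^*\ge1$ and $r\ge a+c\ge2$. So $k^*=a=c=1$, the other pairs have full degree, $N=3$, and
$$
p_0q_0=\kappa=3p+1 .
$$
Each of the other $p-1$ pairs satisfies $\xi^T\alpha_j=0$ or $\eta^T\beta_j=0$. Say the first equation holds for $t$ of them and the second for the rest. Each such equation imposes two generic linear conditions, and the $i$th pair imposes one more on each of $\xi$ and $\eta$. Hence $p_0\ge2t+2$ and $q_0\ge2(p-t)$. This gives
$$
p_0q_0\ge4(t+1)(p-t)\ge4p>3p+1,
$$
a contradiction. The claim follows.

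The kernel bundle over the full type is irreducible. By the claim, any maximal-rank condition met by an element of $\mathcal W_0$ is therefore met by an element of $\mathcal K$ for a generic pair in $\mathcal P$. It remains to find suitable elements of $\mathcal W_0$.

*Case 1: $n\ge3$, or $n=2$ and $q_0=q$.* All constant matrices lie in $\mathcal F$. Since $q>p$, the matrix
$$
\varphi=e_1e_q^T+\sum_{i=2}^pe_i(e_i-e_1)^T
$$
lies in the kernel of (4) and has rank $p$. By (5), property (R) holds with $\mathcal I$ the set of all rows.

*Case 2: $n=2$ and $q_0<q$.* Here $\mathcal W_0=\mathcal F$. Indeed, column $q$ is high, and $e_1e_q^T$ lies in the kernel of (4). For any nearby $\varphi\in\mathcal F$, the quantity $\alpha_i^T\varphi e_q$ is a constant close to one. Replace $\beta_i$ by
$$
\beta_i-e_q\,\frac{\alpha_i^T\varphi\beta_i}{\alpha_i^T\varphi e_q}.
$$
This gives a nearby, hence independent, configuration of zero type whose kernel contains $\varphi$.

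In a generic element of $\mathcal F$, the high–high block is zero and the two mixed blocks are generic constant matrices. There are three possibilities.

- If $p-p_0\le q_0$, the high rows can be matched to distinct low columns and the low rows to other columns. So $\varphi$ has rank $p$, and (R) holds with all rows.
- If $p-p_0>q_0\ge2$, the high rows span the low coordinates, and (C) holds.
- If $p-p_0>q_0=1$, the $q-1\ge p$ high columns span the low coordinates. Each high row has $\kappa_k=1$, so (5) gives $Np<pp_0(N-a)+p$. Hence $p_0(N-a)\ge N$, and (R) holds with the low rows.

*Case 3: $n=1$.* Again $\mathcal W_0=\mathcal F$. To see this, add the $p$ pairs one at a time. Since $\kappa>p$, each pair cuts a space of dimension at least two, and the density argument in the claim applies.

If $p_0\le q_0$, a generic $\varphi$ has rank $p_0$. The high rows have $\kappa_k=0$, so (5) gives (R) with the low rows. If $q_0<p_0$, a generic $\varphi$ has rank $q_0$. Moreover $q_0\ge2$, because $p_0q_0=\kappa>p$. So (C) holds. $\square$
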